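# Diagnosability of Fuzzy Discrete Event Systems with Proportional Sensors: One Irrational Degree versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fuzzy discrete event system (FDES), every event has a degree of observability. We study failure diagnosis when this degree is a reporting rate: among any $n$ consecutive occurrences of an event of degree $p\in(0,1)$, the number reported differs from $np$ by less than a fixed integer $B\ge1$. The diagnoser knows $B$ and the degrees, but not the internal states of the sensors. Plants may also have fully observable and unobservable events. The results are as follows. (1) If all degrees but one are rational, and the remaining degree has a given positive lower bound, then diagnosability is recognized by a computable automaton that reads the continued fraction of that degree. It is therefore decidable for a quadratic irrational degree and for a closed rational interval of degrees in $(0,1)$. (2) For every pair of irrational degrees, diagnosability is undecidable. So is diagnosability throughout a sufficiently small box around that pair. (3) For rational degrees written in binary, the problem is PSPACE-complete, already with two partially observable events. Examples show that the irrational degrees at which a plant is diagnosable can locally form a Cantor set.

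## I. Introduction

Failure diagnosis asks whether an observer who sees only some events of a system can always detect a failure within a bounded delay [3]. Lin and Ying [2] introduced *fuzzy discrete event systems* (FDESs) for applications in which states and events are matters of degree. Liu, Qiu, Xing and Fan [1] then defined diagnosability for FDESs in which each event is observable to some degree, and characterized it by diagnosers.

In [1] the degrees act through thresholds. Under each projection, an event is either always seen or never seen, so only the order of the degrees matters. Later work assigns a degree to diagnosability itself [4], [5]. A basic question remains: what can be diagnosed if an event of degree $p$ is actually seen a fraction $p$ of the time?

The literature on unreliable sensors treats arbitrary intermittent loss [6], loss patterns specified in temporal logic [7], and random loss in stochastic plants [8]. We consider a deterministic guarantee instead. The number of reports in every window must follow the rate $p$ up to a fixed integer tolerance, a two-sided form of the rate and burst constraints of [9]. We call such a sensor *proportional*. The simplest example adds $p$ to an accumulator at each occurrence and reports whenever the accumulator overflows. To our knowledge, diagnosability has not been studied in this model.

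The answer depends on the arithmetic of the degrees. Suppose that all degrees but one are rational and that the remaining one is bounded away from zero. Then diagnosability is an $\omega$-regular property of its continued fraction (Theorem 1), and it can depend on arbitrarily distant partial quotients (Theorem 2). With any two irrational degrees, related or not, diagnosability is undecidable (Theorem 3). Thus, for fixed degrees that are rational or quadratic irrational, **diagnosability is decidable if and only if at most one event has an irrational degree**. The undecidability persists when the two degrees range over small intervals. For two rational degrees written in binary, the problem is PSPACE-complete (Theorem 4).

The closest work to Theorem 1 concerns automata reading a single morphic, Sturmian or $S$-adic word [12]–[14]. Diagnosis requires two Sturmian words with an arbitrary offset, together with a uniform bound on the delay. We handle these by combining the twin plant [10] with induction in the manner of Rauzy [15]. Theorem 3 uses Minsky's encoding of counters as prime exponents [17], and the idea of storing a number as a phase difference, as in parametric timed automata [18]. Its new ingredients are a way to extract long periods from one sensor, and a simulation that needs only two periods with no exact relation between them.

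Section II gives the preliminaries, and Section III defines diagnosability with proportional sensors. Section IV proves the necessary and sufficient condition for one irrational degree. Section V proves the hardness results. Section VI gives examples, and Section VII lists open questions.

## II. Preliminaries

*Definition 1 [1], [2]:* A *fuzzy finite automaton*, or *plant*, is $G=(Q,\Sigma,\delta,q_0)$. Its states are vectors over $[0,1]$, its events are matrices over $[0,1]$, and $\delta(q,\sigma)$, where defined, is the max-min product $q\odot\sigma$. We write $\mathcal L$ for the set of strings generated with positive degree.

Only finitely many states are reachable, and we assume that the state graph is given. Every deterministic finite automaton is a plant, with unit vectors as states and 0–1 matrices as events.

*Definition 2:* Let $0<p<1$ and let $B\ge1$ be an integer. A binary word is *$(p,B)$-balanced* if, in each factor of length $n$, the number of ones differs from $np$ by less than $B$. For $B=1$ we say *$p$-balanced*. A *$p$-pair* is a word over $\{0,1\}^2$ whose two tracks are $p$-balanced. Its letters are called *cells*.

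*Property 1:* A word $m_0\cdots m_{n-1}$ is $(p,B)$-balanced if and only if there are *charges* $x_0,\dots,x_n\in[0,B)$ with
$$x_{j+1}=x_j+p-m_j.\tag{1}$$
The fractional parts $y_j$ and integer parts $c_j$ of the charges satisfy
$$y_{j+1}=y_j+p-b_j,\qquad c_{j+1}=c_j+b_j-m_j,\tag{2}$$
where the *carries* $b_j=\lfloor y_j+p\rfloor$ form a $p$-balanced word. Conversely, if $b$ is $p$-balanced and integers $c_j\in[0,B)$ satisfy the second equation in (2), then $m$ is $(p,B)$-balanced.

*Proof:* Balance says that the numbers $jp-\sum_{i<j}m_i$ differ pairwise by less than $B$. Equivalently, a common translate of them lies in $[0,B)$. The other statements follow by writing $x_j=c_j+y_j$. ∎

Thus $p$-balanced words are the codings of orbit segments of the rotation $y\mapsto y+p \bmod 1$, and they extend in both directions; see [11].

Given a $p$-pair $(b,b')$, fix orbits $y_j,y'_j$ for its tracks. Choose the *offset* $\lambda\in(0,1]$ with $y'_0\equiv y_0+\lambda \pmod 1$. Put $J=[1-\lambda,1)$, and let $e_j=1$ if $y_j\in J$ and $e_j=0$ otherwise. Then $y'_j=y_j+\lambda-e_j$, so
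$$b'_j-b_j=e_{j+1}-e_j.\tag{3}$$

The *expansion* of $p$ is the following word over $\{L,R\}$. Start with $(u_0,v_0)=(1-p,p)$. If $u_k\ge v_k$, write $L$ and pass to $(u_k-v_k,v_k)$. Otherwise write $R$ and pass to $(u_k,v_k-u_k)$. Stop when $u_k=0$.

The expansions of rationals are the finite words ending in $L$. The irrational $[0;n_1,n_2,\dots]$ has expansion $L^{n_1-1}R^{n_2}L^{n_3}\cdots$. Deleting its first $k$ letters gives the expansion of $v_k/(u_k+v_k)$.

Let $I_k=[-u_k,v_k)$. Define $T_kz=z+v_k$ for $z<0$ and $T_kz=z-u_k$ for $z\ge0$. In the coordinate $z=y-(1-p)$, the map $T_0$ is the rotation by $p$, and the carry is 1 exactly when $z\ge0$.

The *long half* of $I_{k+1}$ is its nonnegative part after a letter $L$, and its negative part after a letter $R$. Put $E_k=I_k\setminus I_{k+1}$. Call $h$ a *recurrent return time* of $p$ if some orbit infinitely often takes exactly $h$ steps between consecutive visits to some half-open arc.

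*Property 2:*

(a) $T_k$ translates the long half of $I_{k+1}$ onto $E_k$. The map $T_{k+1}$ equals $T_k^2$ on the long half and $T_k$ on the other half. Hence $T_k$ is the first-return map of $T_0$ to $I_k$, and every backward orbit meets $I_k$.

(b) Let $X\ge2$. If $p$ is irrational or has reduced denominator at least $X$, then $p$ has a recurrent return time in $[X,2X)$.

*Proof:* Part (a) follows by substitution. The return time to $I_k$ is constant on each half. Both times are 1 at level 0, and each step replaces the time on the long half by their sum. So the larger time at most doubles at each step. It is unbounded for irrational $p$. For rational $p$ it equals the denominator at the last level, where $T_k$ is the identity. An orbit through a half visits that half infinitely often, since the orbit is dense or periodic. ∎

We also use Büchi's theorem [19]: a monadic second-order (MSO) sentence about finite or infinite words can be converted effectively into an equivalent finite or Büchi automaton.

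## III. Defining Diagnosability with Proportional Sensors

Fix an integer $B\ge1$ for the rest of the paper. Let $\widetilde\Sigma_o:\Sigma\to[0,1]$ give the degrees of observability. An event with degree in $(0,1)$ is *partially observable*.

*Definition 3:* A *record* of a string is obtained by declaring each event occurrence reported or lost, and erasing the lost ones. Events of degree 1 are always reported, and events of degree 0 are always lost. For a partially observable event $\sigma$, its *mask* has a 1 for each reported occurrence and a 0 for each lost one. This mask must be $(\widetilde\Sigma_o(\sigma),B)$-balanced.

*Definition 4:* Let $F\subseteq\Sigma$ be a set of failure events. The plant is *diagnosable* if there is an $n$ with the following property. Whenever $st\in\mathcal L$, $s$ ends in $F$ and $|t|\ge n$, every $\omega\in\mathcal L$ that shares a record with $st$ contains an event of $F$.

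*Remark 1:* For degrees in $\{0,1\}$ this is the definition in [3]. A fuzzy failure set, as in [1], is handled by imposing Definition 4 on each of its finitely many positive cuts. Our positive results pass to such finite conjunctions. Our negative results need only one unobservable failure event.

*Example 1.* A plant repeats $ac$. Between two repetitions an unobservable failure may occur, after which it repeats $aac$. Let $c$ have degree 1 and let $a$ have degree $p$. Under arbitrary loss of $a$, the failure need never be detected. With a proportional sensor, $n$ faulty rounds give more than $2np-B$ reports of $a$, while $n$ normal rounds give fewer than $np+B$. So the failure is detected after $\lceil 2B/p\rceil$ rounds.

## IV. Necessary and Sufficient Condition for One Irrational Degree

In this section one event $a$ has degree $p\in[r,1)$, where $r>0$ is a given rational. All other degrees are given rationals.

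### A. Construction of the Verifier

For a degree with denominator $k$, rounding the charges down to multiples of $1/k$ preserves (1). Each rational sensor therefore has finitely many states.

The verifier $\mathcal V$ is a nondeterministic finite automaton over $\{0,1\}^2$ that runs two copies of the plant. For each copy it stores the plant state, the charges of the rational sensors, and the integer part of the charge of $a$. Initial charges are arbitrary. A flag records whether copy 1 has executed a failure event. Copy 2 may not execute one.

A lost occurrence is a move of one copy. A reported occurrence is a joint move on the same event. An occurrence of $a$ in copy $i$ consumes the next bit of track $i$ as its carry. Charges are updated by (1) and (2), and must stay in range.

The verifier reads a cell only when a copy needs an unread bit. It keeps unconsumed bits in a buffer of length $\lceil 2B/r\rceil$. This buffer suffices: if the copies have executed $n$ and $n'$ occurrences of $a$, their report counts are equal, so $|n-n'|p<2B$.

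The automaton does not depend on $p$. By Property 1, its runs on $p$-pairs describe exactly the pairs of strings that share a record and whose second string is free of failures.

Let $\Phi$ be the set of flagged states. A *silent cycle* is a cycle in $\Phi$ that reads no cell and contains an event of copy 1. Finally, add to $\Phi$ a sink that reads every cell, and allow a move to it from every state on a silent cycle.

### B. Some Properties of the Verifier and Its Inputs

*Definition 5:* $\mathcal V$ is *$p$-persistent* if, for every $n$, it has a run on some $p$-pair $w_1w_2$ with $|w_2|\ge n$ that enters $\Phi$ before reading $w_2$.

*Property 3:* The plant is not diagnosable if and only if $\mathcal V$ is $p$-persistent.

*Proof:* Suppose the plant is not diagnosable. Then there are runs with arbitrarily many events of copy 1 after the failure. If they read unboundedly many cells after the failure, $\mathcal V$ is persistent. Otherwise one of them contains a silent cycle. That run can enter the sink and read any extension of its $p$-pair.

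Conversely, suppose $\mathcal V$ is persistent. If a run on a $p$-pair reaches a silent cycle, repeating the cycle violates Definition 4. If none does, the sink is never used. The buffer is bounded, so copy 1 then executes unboundedly many occurrences of $a$ after the failure. ∎

When all degrees are rational, the same construction needs no input. The plant is then diagnosable exactly when no silent cycle is reachable.

We next show that finite-state properties of orbit segments can be read from the expansion of $p$. Choose *marks* $z_1,\dots,z_d\in I_0$, and put $z_0=0$. The *position* of a point $z$ is the vector of signs of $z-z_i$ for $0\le i\le d$. For $z\in I_k$, let $w_k(z)$ list the positions of $z,T_0z,T_0^2z,\dots$, stopping just before the first return to $I_k$.

*Property 4:* Let $W$ be a regular language of position words, and let $A\subseteq\{1,\dots,d\}$. One can construct an MSO formula $\varphi(K,k)$ that holds in the expansion of $p$ exactly when $K\le k$ and there exist marks and a point $z\in I_k$ such that $w_k(z)\in W$ and $z_i\in I_K$ for all $i\in A$.

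*Proof:* Define $\pi_j:I_j\to I_{j+1}$ to be the identity on $I_{j+1}$ and $T_j^{-1}$ on $E_j$. It fixes 0. Applying these maps successively gives marks, and hence positions, at every level. Let $S_j$ be the set of indices of the level-$j$ marks that lie in $E_j$.

Consider $x,x'\in I_j$. If both or neither lie in $E_j$, then $x-x'=\pi_jx-\pi_jx'$. Otherwise the point in $E_j$ is the smaller one at an $L$ step and the larger one at an $R$ step. Therefore the level-$j$ position of $x$ is determined by four finite pieces of data: the letter, the set $S_j$, whether $x\in E_j$, and the level-$(j+1)$ position of $\pi_jx$. In particular, the order type $O_j$ of the level-$j$ marks is determined by the letter, $S_j$ and $O_{j+1}$.

Let $\mu$ be a morphism to a finite monoid recognizing $W$. By Property 2,
$$w_{j+1}(z)=w_j(z)\,w_j(T_jz)$$
on the long half, and $w_{j+1}(z)=w_j(z)$ on the other half. In the first case both $z$ and $T_jz$ project to $z$. By induction, there is a finite table $f_j$ giving $\mu(w_j(z))$ from the level-$j$ position of $z$. The table $f_{j+1}$ is computed from $f_j$, the letter and $S_j$.

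The formula guesses $O_j$, $S_j$ and $f_j$ up to level $k$, and checks the following conditions.

1. The table $f_0$ is $\mu$ on single positions, and the two update rules hold.
2. The marks indexed by $S_j\subseteq\{1,\dots,d\}$ lie in the long half according to $O_{j+1}$.
3. $S_j\cap A=\emptyset$ for $j<K$.
4. Some position compatible with $O_k$ has its $f_k$-value in $\mu(W)$.
5. If $k$ is the last level of a finite expansion, this position and all level-$k$ marks are nonnegative.

Actual marks and a point $z$ give such data. Conversely, the order type and position at level $k$ can be realized in $I_k$. Going down one level at a time, apply $T_j$ to the marks indexed by $S_j$ and leave the others in place. This produces level-0 marks with the guessed data. ∎

### C. Necessary and Sufficient Condition of Diagnosability

**Theorem 1:** From the plant, $F$, $r$ and the rational degrees of the events other than $a$, one can construct a Büchi automaton and a finite automaton over $\{L,R\}$ with the following property. For $p\in[r,1)$, the plant is diagnosable with $\widetilde\Sigma_o(a)=p$ if and only if the expansion of $p$ is accepted. The Büchi automaton is used for irrational $p$ and the finite automaton for rational $p$.

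*Proof:* By Property 3 and Büchi's theorem, it suffices to express persistence in MSO.

Let the mark $z_1$ represent the left endpoint of $J$. The position of the $j$th orbit point then determines $b_j$ and $e_j$. By (3), two consecutive positions determine a cell. As $z_1$ and the orbit segment vary, the decoded words are exactly the $p$-pairs.

*Irrational $p$.* Use three more marks. Let $W$ consist of the position words that visit $z_2$, then $z_3$ (possibly at the same time), and strictly later $z_4$, subject to this condition: $\mathcal V$ has a run on the pair decoded from $z_2$ to $z_4$ that is in $\Phi$ at $z_3$. This language is regular. Take $A=\{3,4\}$. We claim that persistence is equivalent to $\forall K\,\exists k\,\varphi(K,k)$.

If this sentence holds, the part read between $z_3$ and $z_4$ is at least as long as the least return time to $I_K$. That time tends to infinity with $K$, so $\mathcal V$ is persistent.

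Conversely, fix $K$. Every sufficiently long orbit segment visits $I_K$ twice. Take a witness $w_1w_2$ to persistence with $w_2$ that long. Increasing both initial points by the same small amount leaves the pair unchanged, so we may assume that its segment avoids $z=0$. Let $z_2$ be its first point, and let $z_3,z_4$ be two visits to $I_K$ during $w_2$. Since $\bigcap_kI_k=\{0\}$, the segment avoids $I_k$ for large $k$. It then lies within one word $w_k(z)$, and $\varphi(K,k)$ holds.

*Rational $p$.* There are finitely many infinite pairs coding two orbits, and each is periodic. By the pigeonhole principle, persistence means that $\mathcal V$ has a run that reads all of one such pair and enters $\Phi$. At the last level $k$, the words $w_k(z)$ are full periods of the orbits.

Let $W$ consist of the words $w$ that visit $z_2$ and for which such a run exists on the decoding of $w^\omega$, starting at that visit. Membership depends only on the transition relations of the two parts of $w$ and on their boundary letters. Hence $W$ is regular. Apply Property 4 at the last level with $A=\emptyset$. ∎

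*Corollary 1:* Suppose all degrees other than $p$ are rational. Diagnosability is decidable for a given quadratic irrational $p$. It is also decidable whether the plant is diagnosable for all $p$, or for some $p$, in a closed interval with rational endpoints in $(0,1)$.

*Proof:* A quadratic irrational has a computable, ultimately periodic expansion. Being an expansion is a regular or $\omega$-regular condition. So is comparison with a given rational, since it depends on a bounded prefix. The questions thus reduce to membership and emptiness for automata. ∎

## V. Hardness and Undecidability of Diagnosability

### A. Construction of the Plants

A plant cannot see which occurrences are reported, and for $B>1$ a sensor has choices. We first show that equality of records can nevertheless force a finite automaton to read true carry words.

*Property 5:* Fix irrationals $p_1^*,\dots,p_d^*\in(0,1)$. There are closed intervals $U_i\subset(0,1)$ with rational endpoints and $p_i^*\in U_i$ for which the following holds. Let $\mathcal A$ be a nondeterministic finite automaton with $d$ one-way tapes over $\{0,1\}^2$. One can construct in polynomial time a plant with partially observable events $a_1,\dots,a_d$ such that, for all degrees $p_i\in U_i$, the plant is not diagnosable if and only if $\mathcal A$ accepts some tuple whose $i$th entry is a $p_i$-pair. The plant is live, and each of its cycles contains a fully observable event.

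*Proof:* We choose constants separately for each tape and omit the index $i$.

*(1) Constants.* Choose $\Lambda$ such that, for all $p$ near $p^*$, every $p$-balanced word of length $\Lambda$ has at least $B$ ones and $B$ zeros. Choose $0<\eta<1/5$ such that $p^*,2p^*,\dots,\Lambda p^*$ all have distance greater than $4\eta$ from the integers. Choose $H$ such that any $H$ consecutive points of an orbit of $p^*$ meet every arc of length $\eta/2$.

Now take $U=[r,r']$ around $p^*$ so small that, for all $p\in U$, the first two conditions hold and any $H$ consecutive orbit points meet every arc of length $\eta$. Also require $H(r'-r)\le\eta$.

*(2) Tight sequences.* Call a charge sequence (1) with $p\in U$ *tight* if
$$y_j<2\eta\ \Rightarrow\ c_j=0,\qquad y_j\ge1-2\eta\ \Rightarrow\ c_j=B-1.$$
Every orbit $(y_j)$ is the fractional part of a tight sequence. Indeed, the constrained times are more than $\Lambda$ apart. Between them, $c$ can be raised by taking $m=0$ when $b=1$, lowered by taking $m=1$ when $b=0$, and kept fixed by taking $m=b$.

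A *tight window* is a sequence of $2H+1$ consecutive pairs $(b_j,m_j)$ from a tight sequence. The tight windows form a fixed finite set, which we build into the construction.

*(3) Certification.* Let $m$ be a $(p,B)$-balanced word with $p\in U$, charges $x_j$ and carries $b_j$. Let $(\hat b,\hat m)$ be a word of the same length, all of whose windows are tight. Suppose $m_j\le\hat m_j$ for all $j$. We claim that $\hat b_j=b_j$ whenever $j$ is at least $H$ places from both ends.

Let $\hat x$ be a tight sequence, of rate $\hat p$, realizing the window centered at $j$. Put $\rho_l=x_l-\hat x_l$. Then
$$\rho_{l+1}-\rho_l=(p-\hat p)+(\hat m_l-m_l)\ge-\eta/H.\tag{4}$$
At some time in $[j-H+1,j]$ we have $\hat x<\eta$, and hence $\rho>-\eta$. At some time in $[j+1,j+H]$ we have $\hat x\ge B-\eta$, and hence $\rho<\eta$. By (4), both $|\rho_j|$ and $|\rho_{j+1}|$ are less than $2\eta$. If $m_j\ne\hat m_j$, then $\rho_{j+1}-\rho_j\ge1-\eta>4\eta$, which is impossible. Thus $m_j=\hat m_j$.

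At times $j$ and $j+1$, the charges $x$ and $\hat x$ have the same integer part. This is clear if the fractional part of $\hat x$ lies in $[2\eta,1-2\eta)$. Otherwise tightness and $0\le x<B$ make both integer parts 0, or both $B-1$. Equation (2) now gives $\hat b_j=b_j$.

*(4) The controller.* Put $C=\lceil2B/r\rceil$. A finite controller simulates $\mathcal A$, guessing its input cells. On each tape it guesses $H$ extra cells before the simulation and $H+C$ extra cells after it. With each bit $\hat b$ on each track it guesses a mask bit $\hat m$, and it checks that all windows are tight.

The mask bits of a tape enter two queues, one for each track. After each cell the controller issues the following commands for as long as possible.

- A 0 at the head of queue 1 is removed by the command *loss in copy 1*.
- A 0 at the head of queue 2 is removed by the command *loss in copy 2*.
- Ones at both heads are removed by the command *joint report*.

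One queue is then empty. The controller rejects if the other is longer than $C$. We arrange that each transition carries at most one command, and that there is one accepting state, with no outgoing transitions.

*(5) The plant.* The initial state leads, by two unobservable nonfailure events, to two copies of the controller. Each controller transition has its own fully observable event, which both copies use. If the transition carries a command for tape $i$, this event is followed by $a_i$ in copy 1 only, in copy 2 only, or in both, as the command specifies.

At the accepting state, copy 1 executes the unobservable failure $\tau$ and then repeats a fully observable event $\#$. Copy 2 only repeats $\#$. Other dead ends receive a loop on another fully observable event.

Suppose $\mathcal A$ accepts a tuple of $p_i$-pairs. Extend the orbits to cover the extra cells, and choose tight sequences over them. Their masks are balanced, so the queues stay within their bounds, as in Section IV-A. With these masks the two copies give the same record, followed by arbitrarily many symbols $\#$. The plant is not diagnosable.

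Conversely, suppose the plant is not diagnosable. Then a string of copy 1 and a string of copy 2 share a record containing $\#$. They follow the same accepting run of the controller. Every occurrence generated by only one copy must be lost. So each true mask is pointwise at most the executed part of its guessed mask. At most $C$ guessed bits per track remain unexecuted. By step (3), all the bits read by $\mathcal A$ are true carries, and so they form $p_i$-pairs. ∎

### B. Some Properties of Pairs of Balanced Words

Fix a $p$-pair, with $J$ and $e_j$ as in Section II. A *marker* is a time $j$ with $e_j=1$. By (3), a finite automaton can locate all markers once it has read one cell whose two bits differ.

A *block* is the stretch between two consecutive markers. Its *vector* is $(h,g)$, where $h$ is its length and $g$ is the number of ones on its first track. For any integer vector $W=(h_W,g_W)$, put $d(W)=h_Wp-g_W$. A block with vector $Y$ moves the orbit from some $y\in J$ to $y+d(Y)\in J$. In particular, $|d(Y)|<\lambda$.

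Part (a) below is a form of the three-gap theorem [16]. We include a proof.

*Property 6:*

(a) Two distinct block vectors of a $p$-pair form a basis of $\mathbb Z^2$. Consequently, block vectors that agree modulo 2 are equal.

(b) Let $p$ be irrational. Suppose a sequence of consecutive blocks uses just two vectors, and splits into two parts that each contain both vectors. Then the two displacements are $v_k$ and $-u_k$ for some $k$. If they are coded by 0 and 1 respectively, the second part is $v_k/(u_k+v_k)$-balanced.

*Proof:* If a block with vector $Y$ starts at $y$, then
$$y+d(W)\notin J\quad\text{for every integer vector }W\ne Y\text{ with }0<h_W\le h_Y.\tag{5}$$
This holds because the block ends at the first return to $J$. As $J$ is an interval, (5) shows that $Y$ is primitive.

(a) Let $X\ne Y$ be block vectors with $h_X\le h_Y$. They are linearly independent. Suppose $N=|\det(X,Y)|\ge2$. Since $Y$ is primitive, there is an integer vector $W=X/N+tY$ with $0\le t<1$, and $Nt$ is an integer. Since $X$ is primitive, $t\ne0$. Hence $1/N\le t\le1-1/N$, and $0<h_W\le h_Y$.

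Equality would force $h_X=h_Y$, with $W$ strictly between $X$ and $Y$. That is impossible, because then $|g_X-g_Y|=|d(X)-d(Y)|<2$. So (5) applies to both $W$ and $Y-W$.

However, the points $y+d(W)$ and $y+d(Y-W)$ have midpoint $y+d(Y)/2\in J$, and their distance is
$$\left|\tfrac2N\,d(X)+(2t-1)\,d(Y)\right|<\lambda.$$
One of them therefore lies in $J$, a contradiction.

(b) Let the vectors be $X$ and $Y$, with $h_X\le h_Y$. By (5), a block of the sequence starting at $y$ has vector $X$ exactly when $y+d(X)\in J$. If $d(X)>0$, this means $y<\theta$, where $\theta=1-d(X)$. If $d(X)<0$, it means $y\ge\theta$, where $\theta=1-\lambda-d(X)$.

If $d(Y)$ had the same sign as $d(X)$, then $X$ could never occur after $Y$. So the displacements are $v>0$ and $-u<0$. The orbit moves by $v$ when $y<\theta$ and by $-u$ otherwise. A block with vector $Y$ starts in $[\theta-u,\theta+v)$, and this rule preserves that interval. After rescaling, Property 1 shows that the second part is $v/(u+v)$-balanced.

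Finally, repeatedly subtract the vector with the smaller first coordinate from the other. Each subtraction preserves the basis property and the signs of the displacements, and reverses one step of the expansion algorithm. The process ends with both first coordinates equal to 1. The vectors are then $(1,0)$ and $(1,1)$, with displacements $v_0$ and $-u_0$. Hence $(u,v)=(u_k,v_k)$ for some $k$. ∎

Part (a) lets a finite automaton recognize that two arbitrarily long blocks have equal length. We use this to turn a tape into a cyclic counter.

*Definition 6:* A *dial machine* is a nondeterministic finite control with two dials of positive integer periods $M_1$ and $M_2$. Its only operation on a dial is to *tick* it. Dial $i$ *rings* at every $M_i$-th tick. The control sees the rings but does not know the periods.

*Property 7:* From a dial machine one can construct in polynomial time a two-tape automaton with the following properties, for all $p_1,p_2\in(0,1)$.

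(a) If the automaton accepts a $p_1$-pair together with a $p_2$-pair, then the machine accepts for some periods.

(b) Let $h_i\ge2$ be a recurrent return time of $p_i$, and let $1\le s\le84$. If the machine accepts for $M_1=sh_1$ and $M_2=h_2$, then the automaton accepts a $p_1$-pair together with a $p_2$-pair.

*Proof:* The automaton guesses $s$ and, for each tape, a class of vectors modulo 2. On each tape it waits for a cell with different bits and then moves to a marker.

Before each turn of a dial, it skips any number of blocks on that dial's tape and then enters a block. It reads one cell per $s$ ticks of dial 1, and one cell per tick of dial 2. The dial rings when the block ends. At that moment the automaton checks that the block has the guessed class. It completes and checks any unfinished blocks before accepting.

By Property 6(a), all checked blocks on a tape have the same length. This proves (a).

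For (b), choose each offset equal to the length of the arc that gives $h_i$. Return times are invariant under translation of the arc and the orbit, so blocks of length $h_i$ occur infinitely often. Since $h_i\ge2$, the sequence $e_j$ is not constant, and cells with different bits occur. The automaton selects blocks of length $h_i$ in one class. ∎

### C. Hardness for One and for Two Sensors

For a word $w$ over $\{L,R\}$, let $\bar w$ be obtained by exchanging the two letters.

**Theorem 2:** Every irrational $p^*\in(0,1)$ has a neighborhood $U$ with the following property. From any nonempty word $w$ over $\{L,R\}$ one can construct a plant with one partially observable event such that, for irrational $p\in U$, the plant is diagnosable if and only if neither $w$ nor $\bar w$ occurs in the expansion of $p$.

*Proof:* The irrationals whose expansions begin with $w$ are those in a computable interval $(i/j,\,i'/j')$ with rational endpoints. Replacing an irrational $\beta$ by $1-\beta$ exchanges $L$ and $R$.

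Consider a one-tape automaton that locates the markers. It may instead ignore track 2 and treat every time as a marker, which is the case $\lambda=1$. It guesses two distinct classes modulo 2, names them 0 and 1, and reads consecutive blocks of these classes. It accepts if the resulting binary word splits into two parts that each contain both letters, and the second part has

- a factor of length $j$ with more than $i$ ones, and
- a factor of length $j'$ with fewer than $i'$ ones.

Suppose it accepts a $p$-pair. By Property 6, the second part is $\beta$-balanced, where $\beta$ or $1-\beta$ equals $v_k/(u_k+v_k)$ for some $k$. The two factors give $i/j<\beta<i'/j'$. So $w$ or $\bar w$ occurs at level $k$.

Conversely, suppose $w$ or $\bar w$ occurs at level $k$. Take $\lambda=u_k+v_k$. The blocks then code an orbit of $T_k$. With suitable names for their classes, the frequency of ones lies in $(i/j,\,i'/j')$. Both required factors therefore occur in every tail, and the automaton accepts. Property 5 gives the plant. ∎

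We use the fact that halting is undecidable for two-counter machines started with both counters zero [17].

**Theorem 3:** Let $p_1^*,p_2^*\in(0,1)$ be any irrationals, equal or not. There are closed intervals $U_i\ni p_i^*$ with rational endpoints, and an algorithm that converts a two-counter machine $Z$ into a plant $G_Z$ with two partially observable events, such that:

(a) If $Z$ does not halt, then $G_Z$ is diagnosable for all degrees in $U_1\times U_2$.

(b) If $Z$ halts, there is an $X$ such that $G_Z$ is not diagnosable for any degrees in $U_1\times U_2$ of which each is irrational or has reduced denominator at least $X$.

In particular, diagnosability is undecidable for the fixed degrees $p_1^*,p_2^*$.

*Proof:* We construct a dial machine and apply Properties 7 and 5. Put $\Delta=M_1-M_2$. The machine has *lag* $\ell\in\{1,\dots,M_2\}$ if dial 1 is at the start of a turn and dial 2 will ring after exactly $\ell$ more ticks.

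*(1) Rounds.* An *$(f,g)$-round* has two phases.

In the first phase, the machine repeats a group of $g$ ticks of dial 2 followed by $f$ ticks of dial 1. It stops after the group in which dial 2 rings. It rejects if that ring is not on the $g$th tick of the group, or if dial 1 rings.

In the second phase, it ticks both dials together until dial 1 rings. It rejects if dial 2 rings.

The round succeeds exactly when $g\mid\ell$, $f\ell/g<M_1$ and $f\ell/g-\Delta\ge1$. Its second phase takes $M_1-f\ell/g$ ticks, so its effect is
$$\ell\ \longmapsto\ f\ell/g-\Delta.\tag{6}$$

*(2) Cancelling the drift.* The machine cannot store $\Delta$, but it can compose the maps (6) so that they fix $\Delta$. Write $\ell=n+\Delta$, and suppose $f\ge2g+1$. Perform one $(f,1)$-round, then $f-1-2g$ rounds of type $(1,1)$, and then one $(1,g)$-round. The lag changes as follows:
$$n+\Delta\ \longmapsto\ fn+(f-1)\Delta\ \longmapsto\ fn+2g\Delta\ \longmapsto\ fn/g+\Delta .$$
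Whenever this sequence succeeds, it multiplies $n$ by $f/g$, whatever the value of $\Delta$.

We use the multipliers $7$, $14$, $21$, $7/2$ and $7/3$. During multiplication by 7, the lag after the first round is $7n+6\Delta\equiv n\pmod 6$. By counting ticks modulo 6 in the next round, the control learns $n \bmod 6$.

*(3) Simulation.* The machine chooses an arbitrary initial lag by ticking dial 2. It tests $n\bmod6$ and rejects unless $\gcd(n,6)=1$. It then represents the two counters of $Z$ by the exponents of 2 and 3 in the nonzero integer $n$. Multiplication by 14 or 21 increments a counter. Multiplication by $7/2$ or $7/3$ decrements one. Multiplication by 7 tests both for zero. The machine accepts when $Z$ halts.

For all periods, a run that does not reject simulates $Z$ correctly. Properties 7(a) and 5 therefore give (a).

*(4) Suitable periods.* Suppose $Z$ halts. Let $n_{\max}$ be the largest value of $n$ in the simulation started from $n=1$, and put $X=168\,n_{\max}$. Let $p_1,p_2$ be as in (b). By Property 2(b), there are recurrent return times
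$$h_2\in[X,2X)\ \text{ of }p_2,\qquad h_1\in[h_2/84,\,h_2/42)\ \text{ of }p_1 .$$
Take $s=\lceil h_2/h_1\rceil\le84$, $M_1=sh_1$ and $M_2=h_2$. Then $0\le\Delta<M_2/42$, and so
$$21(n_{\max}+\Delta)<M_2\le M_1.$$
Start with lag $1+\Delta$. Every value $f\ell/g$ in the simulation is less than $M_1$, every new lag is positive, and every division is exact. Thus all rounds succeed and the machine accepts. Properties 7(b) and 5 give (b). ∎

The reduction uses only finitely much information about $p_1^*$ and $p_2^*$. These numbers need not be computable.

*Corollary 2:*

(a) Fix the partially observable events and their degrees, each rational or quadratic irrational. Allow arbitrary further events of degree 0 or 1. Diagnosability is decidable if and only if at most one event has an irrational degree.

(b) Suppose each partially observable event is given a closed interval of degrees with rational endpoints in $(0,1)$. Whether the plant is diagnosable for every choice of degrees is decidable if at most one interval has positive length. It is undecidable with two such intervals, even for a fixed, arbitrarily small box around any pair of irrationals.

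*Proof:* The positive statements follow from Corollary 1 and the all-rational case after Property 3. The negative statements follow from Theorem 3, which remains true when $U_1$ and $U_2$ are shrunk. ∎

**Theorem 4:** For rational degrees given in binary, diagnosability is PSPACE-complete. Hardness holds with two partially observable events of the same degree.

*Proof:* A state of the all-rational verifier has polynomial length. A reachable silent cycle can therefore be sought in polynomial space.

For hardness, consider a dial machine that first checks $M_1=M_2=M$ by ticking the dials together. It stores $x=\ell-1\in\{0,\dots,M-1\}$. For a bit $c$, it performs a *shift* in three steps.

1. Tick dial 2 until it rings, ticking dial 1 twice after each tick that does not ring.
2. Tick dial 1 a further $c$ times. Output 1 if dial 1 has rung during this shift, and 0 otherwise.
3. Tick dial 1 once more. Unless this tick rings, tick both dials until dial 1 rings.

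The shift replaces $x$ by $(2x+c)\bmod M$ and outputs $\lfloor(2x+c)/M\rfloor$. Its first tick also reveals whether the old value of $x$ was 0.

The machine guesses a lag, checks that $x=0$, and shifts in a 1 followed by $n$ zeros. It checks that only the last output is 1 and that the result is 0. These checks succeed exactly when $M=2^n$. From then on $x$ is a queue of $n$ bits. A control of polynomial size can simulate a Turing machine using space proportional to $n$ by cycling its configuration through this queue.

Apply Properties 7 and 5 with a fixed $p_1^*=p_2^*$ and the same interval $U$ for both tapes. For large $n$, choose as the common degree a fraction in $U$ with reduced denominator $2^n$. This denominator is a recurrent return time, by the proof of Property 2. The plant is then not diagnosable exactly when the Turing machine accepts. Since PSPACE is closed under complement, hardness follows. ∎

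## VI. Examples of Diagnosability with Proportional Sensors

*Example 2.* Apply Theorem 2 with $p^*=(\sqrt5-1)/2$ and $w=LL$, taking $U\subset(1/2,1)$. For irrational $p\in U$, the plant is diagnosable exactly when the expansion of $p$ alternates. Thus it is diagnosable at $(\sqrt5-1)/2$ and at no other irrational degree in $U$. In particular, raising a degree of observability can destroy diagnosability.

*Example 3.* Keep $p^*$ and $U$, and take $w=LLL$. For irrational $p\in U$, the plant is diagnosable exactly when all partial quotients of $p$ are at most 2. These degrees form the intersection of $U$ with a Cantor set containing $p^*$.

*Example 4.* Let $p^*=\sqrt[3]{2}-1$. A given block of partial quotients corresponds to a word of alternating runs, flanked by one opposite letter at each end. Occurrences at the very start of the continued fraction can be checked directly. By Theorem 2, an algorithm for diagnosability at the single degree $p^*$ would decide which blocks occur in the continued fraction of $\sqrt[3]{2}$. We know of no algorithm for that problem.

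*Example 5.* No computable function of $G_Z$ bounds the denominators that must be tested in $U_1\times U_2$ to find a nondiagnosable pair of degrees, when one exists. Otherwise finitely many applications of Theorem 4 would decide whether $Z$ halts.

## VII. Concluding Remarks

We have studied diagnosability of FDESs when a degree of observability is a reporting rate with a fixed integer tolerance. With one irrational degree, diagnosability is determined by an automaton reading its continued fraction. With any two irrational degrees it is undecidable. The same boundary between one and two holds for degrees given by intervals.

Several questions remain. For a single irrational degree, Theorem 1 shows that a decidable MSO theory of its expansion is sufficient for decidability. Theorem 2 shows that it is necessary to be able to decide which factors occur in the expansion, up to exchanging $L$ and $R$. We have not determined the exact condition between these two. The proof of Theorem 3 uses unknown initial charges, so the case of fixed irrational degrees with known initial charges is open. One-sided bounds on loss, and diagnosers that do not know the degrees, are also not covered here.
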